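# Time-uniform splitting criteria for i.i.d. data streams with any number of attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online decision tree splits a leaf when its best attribute leads the second best by a threshold. The test involves many dependent attributes and is repeated as data arrive, and existing guarantees for it weaken as the number of attributes grows. In this paper this dependence is removed for i.i.d. streams and for split measures that are maxima of bounded averages, including the accuracy gain and the Gini gain. Let the scores lie in $[0,1]$, and let the threshold after $n$ elements be $x_n/\sqrt n$ with $x_n\ge1$ nondecreasing. If the bias of the split measures is uniformly $O(n^{-1/2})$, the worst-case probability of a late error about the highest expected gain vanishes exactly when $\sum_n x_ne^{-x_n^2/2}/n<\infty$. This is Kolmogorov's test for one random walk, so arbitrarily many attributes admit the same thresholds as two. Explicit criteria follow for the expected gain, for the gain on the infinite stream, and for ties. A restriction on the bias is necessary. If it may be of order $n^{\alpha-1/2}$, $0<\alpha\le1/2$, the critical threshold for the expected gain is $\sqrt{2\alpha\ln n/n}$.**

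***Index Terms*—Data stream, decision trees, splitting criterion, rank verification, law of the iterated logarithm**

## I. Introduction

A decision tree built from a stream must decide when a leaf has seen enough data to be split. The standard rule is due to Domingos and Hulten [2]. A split measure is computed for each of $D$ attributes from the $n$ elements collected so far. The leaf is split when the difference between the two highest values exceeds

$$\epsilon=C\sqrt{\ln(1/\delta)/n}. \tag{1}$$

The original argument applied Hoeffding's inequality to nonlinear measures, which was corrected in [3]. Jaworski, Duda and Rutkowski [1] obtained valid constants $C$ for the accuracy gain and the Gini gain. They also separated two goals. A type-I criterion selects the attribute with the highest expected measure at the current sample size. A type-II criterion selects the attribute that is best on the infinite stream.

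Two difficulties remain. First, it was assumed in [2] that attributes below the top two can be ignored. This assumption was questioned in [1], where the confidence $1-\delta$ was replaced by $(1-\delta)^{D-1}$. Second, the guarantees of [1] concern one fixed $n$, whereas the algorithm tests after every element.

The usual remedy is a union bound, as in Hoeffding races [4]. In [5] it is taken over splits and over time. The recent criterion of [6] also contains the logarithm of the number of candidates. Confidence sequences [7] reduce the cost of repetition to $\ln\ln n$, but applying them to all attributes leaves a term $\ln D$. Corrections that grow with the number of candidates also appear in anytime-valid rankings [8], and their role in best-arm identification is discussed in [9]. The anytime-valid trees of [10] test a different hypothesis, namely that a split improves prediction.

At a fixed sample size the correction is known to be avoidable in some parametric models. This was proved for independent location families in [11], for a class of exponential families in [12], and for Gaussian vectors with arbitrary known covariance in [13]. The nonparametric method of [14] discounts distant candidates, but it still sums over all of them and concerns a single test.

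These results do not cover a stream. Their common idea in [11]–[13] is that the events "attribute $i$ wins" are disjoint. Over a period of time they are not, since many attributes can win in turn. The main idea of this paper is that the expected number of attributes that take a clear lead, within a given range of values, has a bound that does not involve $D$.

The contributions, all for i.i.d. data and split measures of the form (2) below, are as follows.

- The probability of an error at any time between $N$ and $2N$ is bounded for both types of criteria, for every $D$ and any dependence between attributes (Theorem 1). Near ties cost only a factor equal to the number of attributes observed near the top.
- For bias $O(n^{-1/2})$, criteria are obtained that are valid at all times. Their thresholds are asymptotic to $\sqrt{2\ln\ln n/n}$ and do not depend on $D$ (Corollary 2).
- For the same bias, the admissible monotone type-I thresholds are characterized exactly (Theorem 2).
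- For bias of order $n^{\alpha-1/2}$, the critical type-I threshold is shown to be $\sqrt{2\alpha\ln n/n}$ (Theorem 3). Thus the bias, which plays no role in a single type-I test, determines the cost of repeating it.

Section II contains the main inequality and the criteria. Section III describes the resulting tree. Section IV proves optimality, and Section V gives conclusions.

## II. Time-uniform splitting criteria

Let $Z_1,Z_2,\ldots$ be the i.i.d. labeled elements reaching a leaf, with values in a standard Borel space, and let $S_n=(Z_1,\ldots,Z_n)$. Each attribute $i\in\{1,\ldots,D\}$, $D\ge2$, has a countable class $\mathcal F_i$ of measurable scores with values in $[0,1]$. Its split measure is

$$g_i(S_n)=\max_{f\in\mathcal F_i}P_nf,\qquad P_nf=\frac1n\sum_{t=1}^nf(Z_t), \tag{2}$$

where the maximum is assumed to be attained. Changing one element changes $g_i(S_n)$ by at most $1/n$.

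Both measures studied in [1] have this form, up to a term common to all attributes. For the accuracy gain, $f$ indicates a correct classification by a split with labeled branches. For the Gini gain, each branch carries a rational probability vector $q$, and an element of class $y$ scores $(1+2q_y-\|q\|^2)/2$. The best $q$ is the vector of class frequencies in the branch. Differences of (2) are then half the differences of Gini gains, so all thresholds below must be doubled for the Gini gain.

Define

$$m_i(n)=E[g_i(S_n)],\qquad g_i=\sup_{f\in\mathcal F_i}E[f(Z_1)].$$

Type-I criteria concern $m_i(n)$, and type-II criteria concern $g_i$. Clearly $m_i(n)\ge g_i$. The bias is described by numbers $\beta_n$ such that

$$m_i(n)-g_i\le\beta_n/\sqrt n\quad\text{for every } i. \tag{3}$$

This condition concerns each attribute separately. With $K$ classes, both measures satisfy it for every distribution with the following constants.

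- For an attribute with $v$ values, $\beta_n=\sqrt{vK}/2$. Indeed, the bias is at most the expected total variation error of a table with $vK$ cells.
- For threshold splits on a numerical attribute, $\beta_n=3K$. Here the bias is at most a sum of $2K$ expected Kolmogorov–Smirnov statistics, each at most $\sqrt{\pi/(2n)}$ [15].

A maximizer of $g_i(S_n)$ is called a *leader* at time $n$. Attribute $i$ is *$(k,\epsilon)$-separated* at time $n$ if at most $k$ attributes $j$, including $i$, satisfy $g_j(S_n)\ge g_i(S_n)-\epsilon$. The usual splitting test is passed exactly when the leader is $(1,\epsilon)$-separated.

Let $\mathcal G_n$ be generated by the symmetric functions of $S_n$ and by $Z_{n+1},Z_{n+2},\ldots$ As $n$ decreases, these $\sigma$-fields increase, $P_nf$ is a martingale and $g_i(S_n)$ is a submartingale. In particular, $m_i(n)$ is nonincreasing in $n$.

The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$. Further, $Q=1-\Phi$ and $\kappa=5.7$.

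### A. Two attributes in a time window

The first tool is a result of Pinelis [16, Theorem 2.1 and Corollary 2.2].

**Lemma 1.** *Let $M$ be the final value of a martingale starting at zero, whose $t$-th increment lies in a predictable interval of length at most $2s_t$. Let $\sigma^2=\sum_t s_t^2$, with the $s_t$ deterministic. Then for every real $u$,*

$$\inf_{y<u}\frac{E(M-y)_+^5}{(u-y)^5}\le\kappa Q(u/\sigma).$$

The difference of two split measures need not be a submartingale. It nevertheless obeys a maximal inequality.

**Lemma 2.** *Let $a\le b$ and $\sigma^2=1/b+(b-a)/a^2$. For any two measures of the form (2),*

$$Pr\big(\exists n\in[a,b]:\ g_i(S_n)-g_r(S_n)>m_i(a)-m_r(b)+u\big)\le\kappa Q(u/\sigma). \tag{4}$$

*If one of the two measures is identically zero, $\sigma$ may be replaced by $\sigma/2$.*

*Proof:* Let $f$ be the first score in $\mathcal F_r$ attaining $g_r(S_b)$. It is $\mathcal G_b$-measurable. Hence

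$$V_n=g_i(S_n)-P_nf\ \ge\ g_i(S_n)-g_r(S_n)$$

is a submartingale as $n$ decreases from $b$ to $a$, and $E[V_a]=m_i(a)-m_r(b)$.

Generate $S_b$ by drawing $b$ independent elements and arranging them in a uniformly random order. Consider the Doob martingale of $V_a$ that first reveals the drawn elements, and then reveals which of them occupy positions $b,b-1,\ldots,a+1$.

Given the drawn elements, the expectation of $V_a$ is the average of $g_i$ over their $a$-element subsets, minus $g_r(S_b)$. One element changes this quantity by at most $2/b$. So each of the first $b$ increments has conditional range at most $2/b$.

In each later step $f$ is fixed. Two outcomes of the step can be coupled by a transposition, which changes at most one member of the unordered sample $S_a$. So each of these $b-a$ increments has conditional range at most $2/a$.

Doob's maximal inequality for $(V_n-E[V_a]-y)_+^5$ and Lemma 1 now give (4). If one measure is zero, all ranges are halved. ∎

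### B. Enlargement of rare events

An attribute with a large lead keeps some lead when many elements are changed, a form of stability also used in differential privacy [17]. The next lemma converts this into a comparison of probabilities. It is of a known kind (see [18], [19], [20]), and a proof is included to obtain the form needed here.

**Lemma 3.** *Let $A$ and $B$ be events determined by $S_n$, and let $\rho\ge0$ be an integer. Suppose that $A$ contains every sample that differs from a sample in $B$ in at most $\rho$ positions. If $0\le\xi\le2\rho/\sqrt{n+2+\ln n}$ and $Pr(B)\le\kappa Q(s)$, then*

$$Pr(B)\le\kappa\,\frac{Q(s)}{Q(s-\xi)}\,Pr(A). \tag{5}$$

*Proof:* Assume $Pr(B)>0$. Put $c_1=\sqrt2$ and $c_n=c_{n-1}(1-c_{n-1}^2/4)^{1/2}$. We first show by induction that for $\rho=1$,

$$\Phi^{-1}(Pr(A))\ge\Phi^{-1}(Pr(B))+c_n. \tag{6}$$

For $n=1$ the event $A$ is the whole space. For $n>1$, put $c=c_{n-1}$ and let $A_y,B_y$ be the sections at $Z_n=y$. Define $z(y)=\Phi^{-1}(Pr(B_y))$ and $z^*=\sup_yz(y)$.

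Every $A_y$ contains every $B_{y'}$, so $Pr(A_y)\ge\Phi(z^*)$. This settles the case $z^*=\infty$. Otherwise let $\zeta=\max(z,z^*-c)$, which lies in an interval of length $c$. Together with the induction hypothesis, we get $Pr(A_y)\ge\Phi(\zeta(y)+c)$. Thus the distribution function $F(t)=E[\Phi(\zeta+t)]$ satisfies

$$Pr(B)\le F(0),\qquad Pr(A)\ge F(c).$$

Its density $p$ satisfies $(\ln p)''(t)=-1+\mathrm{Var}_t(\zeta)$, where the variance is taken under the law reweighted by $\varphi(\zeta+t)$. Hence $(\ln p)''\le-\lambda^2$ with $\lambda=(1-c^2/4)^{1/2}$.

Now use the one-dimensional case of the comparison in [21]. Fix $t$, and let $p_0$ be the normal density of variance $\lambda^{-2}$ that has mass $F(t)$ to the left of $t$. The function $\ln(p/p_0)$ is concave. If it were negative at $t$, it would be negative on a whole side of $t$, although both densities give that side the same mass. Therefore

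$$p(t)\ge p_0(t)=\lambda\varphi(\Phi^{-1}(F(t))).$$

This means $(\Phi^{-1}\circ F)'\ge\lambda$, and integration over $[0,c]$ proves (6).

The numbers $d_n=4/c_n^2$ satisfy $d_1=2$ and $d_n=d_{n-1}+1+1/(d_{n-1}-1)$. Hence $n+1\le d_n\le n+2+\ln n$. Apply (6) $\rho$ times. The intermediate neighborhoods are analytic sets and may be replaced by Borel subsets of equal probability. Writing $Pr(B)=Q(t)$, we obtain $Pr(A)\ge Q(t-\xi)$.

If $t\ge s$, log-concavity of $Q$ gives $Q(t)/Q(t-\xi)\le Q(s)/Q(s-\xi)$. If $t<s$, then $Pr(A)\ge Q(s-\xi)$. In both cases (5) follows. ∎

### C. The number of changes at the top

The next lemma replaces the disjointness of winning events. It adapts the idea of Doob's upcrossing inequality. The stream is read backward, and each change of the leading attributes yields a gain that the martingale fluctuations cannot cancel.

**Lemma 4.** *Let an interval of integers in $[N,2N)$ be divided into $J$ consecutive windows. Let $\theta>0$ and $L\le H$. Say that attribute $i$ qualifies at time $n$ if it is $(k,\theta)$-separated and $L\le g_i(S_n)\le H$. Then*

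$$\sum_{W}\sum_{i=1}^DPr(i\text{ qualifies at some }n\in W)\le k\left(J+1+\frac{H-L+N^{-1/2}}{\theta}\right), \tag{7}$$

*where the outer sum runs over the windows.*

*Proof:* Move through the interval in decreasing order of $n$, and maintain $k$ slots. A slot is either empty, with value $L-\theta$, or holds an attribute and one of its scores $f$, with value $P_nf$. Initially all slots are empty. Different slots always hold different attributes.

Suppose that at time $n$ a qualifying attribute $i$ is not held. By separation, some slot is empty or holds an attribute $j$ with $g_j(S_n)<g_i(S_n)-\theta$. Put $i$ in that slot, with a score attaining $g_i(S_n)$. The value of the slot rises by at least $\theta$ and is then at most $H$.

Repeat until all qualifying attributes are held. The repetition ends because the values are bounded. If all choices are made by smallest index, the resulting state is $\mathcal G_n$-measurable.

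An attribute that qualifies in a window is either held on entering the window or inserted during it. So the left side of (7) is at most $kJ$ plus the expected number of insertions.

Consider one slot. Apart from insertions, its value changes between times $n$ and $n-1$ by zero if it is empty, and otherwise by

$$P_{n-1}f-P_nf=\frac{P_nf-f(Z_n)}{n-1}.$$

Given $\mathcal G_n$, this change has mean zero and variance at most $1/(4N^2)$. There are fewer than $N$ steps. The accumulated changes thus form a martingale $M$ with $E[\max|M|]\le N^{-1/2}$, by Doob's $L^2$ inequality.

If the slot has $\nu\ge1$ insertions, its value just after the last one gives

$$L-\theta+\nu\theta-\max|M|\le H.$$

The same inequality is trivial for $\nu=0$. Taking expectations and summing over the slots proves (7). ∎

### D. The main inequality

**Theorem 1** (Error bounds independent of the number of attributes). *Let $N\ge1$ and $x\ge1$. Assume (2), and assume (3) with $\beta_n=\beta$ for $N\le n<2N$. Put*

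$$p=750\,(x+\beta)\,e^{-x^2/2}. \tag{8}$$

*I) With probability at least $1-p$, the following holds for all $n\in[N,2N)$. An attribute that is $(1,x/\sqrt n)$-separated at time $n$ is the unique maximizer of $m_i(n)$.*

*II) Fix an integer $k\ge1$ and a maximizer $i_*$ of $g_i$, and let $\epsilon_n=(x+\beta)/\sqrt n$. With probability at least $1-kp$, for all $n\in[N,2N)$ every $(k,\epsilon_n)$-separated leader $i$ satisfies*

$$g_{i_*}(S_n)\ge g_i(S_n)-\epsilon_n\qquad\text{and}\qquad g_i\ge g_{i_*}-\epsilon_n. \tag{9}$$

*In particular, $i=i_*$ if $k=1$.*

*Proof:* For $1\le x\le4$ we have $p\ge1$, so assume $x>4$. Neither statement can fail when $n\le x^2$, so these times are discarded.

*Step 1: windows.* Put

$$h(n)=\max_im_i(n),\qquad T=x(x+\beta),\qquad\theta=\frac1{x\sqrt{2N}},\qquad\omega=\frac x{\sqrt N}.$$

The function $h$ is nonincreasing and at least $\max_ig_i$. Hence $h(N)-h(2N)\le\beta/\sqrt N$.

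Divide the remaining times into maximal windows on which both $\lfloor(n-N)T/N\rfloor$ and $\lfloor(h(N)-h(n))/\theta\rfloor$ are constant. Their number satisfies

$$J\le T+1+\sqrt2\,x\beta\le3T. \tag{10}$$

Every window $W=[a,b]$ satisfies

$$a>x^2,\qquad \eta:=\frac{b-a}a\le\frac1T\le\frac1{x^2},\qquad h(a)-h(b)\le\frac1{x\sqrt a}. \tag{11}$$

For the $\sigma$ of Lemma 2 we have $a\sigma^2=(1+\eta)^{-1}+\eta\le1+x^{-4}$. Define

$$u_W=\frac{x-3/(2x)}{\sqrt a},\qquad s=\sqrt{x^2-3}.$$

Then $0.9x\le s\le x-3/(2x)$. Direct calculation, with $Q(s)\le\varphi(s)/s$, gives

$$\frac{u_W}\sigma\ge s,\qquad\frac{2\omega}\sigma\ge1.9x,\qquad Q(s)\le\frac2xe^{-x^2/2}. \tag{12}$$

*Step 2: a common error event.* Choose a deterministic reference attribute $r=r_W$ for each window. Let $\mathcal E$ be the event that, for some window $W$ and some $n\in W$, a $(k,x/\sqrt n)$-separated leader $i$ satisfies

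$$g_i(S_n)-g_r(S_n)>m_i(a)-m_r(b)+u_W. \tag{13}$$

We will show that

$$Pr(\mathcal E)\le600\,k(x+\beta)e^{-x^2/2}. \tag{14}$$

The event is divided according to the value $g_i(S_n)$ of the leader. If this value is below $h(2N)-\omega$, then a fixed maximizer $j$ of $m_j(b)$ has $g_j(S_n)<m_j(b)-\omega$. By Lemma 2 and (12), this case has total probability at most

$$J\kappa Q(1.9x). \tag{15}$$

The other values are covered by the intervals

$$I_0=[h(2N)-\omega,\ h(N)+\omega],\qquad I_l=(h(N)+l\omega,\ h(N)+(l+1)\omega],\quad l\ge1.$$

Let $B_{iWl}$ be the event that $\mathcal E$ occurs with leader $i$, window $W$ and $g_i(S_n)\in I_l$. It is determined by $S_b$.

For $l=0$, apply Lemma 2 to (13). For $l\ge1$, apply it to the inequality $g_i(S_n)>m_i(a)+l\omega$. This gives

$$Pr(B_{iW0})\le\kappa Q(s),\qquad Pr(B_{iWl})\le\kappa Q(1.9lx)\quad(l\ge1). \tag{16}$$

*Step 3: enlargement.* Let $A_{iWl}$ be the event that at some $n\in W$ attribute $i$ is $(k,\theta)$-separated and

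$$h(2N)-\tfrac32\omega\le g_i(S_n)\le h(N)+(l+\tfrac32)\omega.$$

Take $\rho=\lfloor(x-1/x)\sqrt a/2\rfloor$. Changing $\rho$ elements moves every split measure at time $n\in W$ by at most $\rho/n\le\omega/2$. Moreover,

$$\frac x{\sqrt n}-\frac{2\rho}n\ge\frac1{x\sqrt n}\ge\theta.$$

Thus $A_{iWl}$ contains every sample within $\rho$ changes of $B_{iWl}$.

By (11), $2\rho\ge(x-3/x)\sqrt a$ and $(b+2+\ln b)/a\le1+(3.1+2\ln x)/x^2$. Consequently, for $x>4$,

$$\frac{2\rho}{\sqrt{b+2+\ln b}}\ge x-\frac{4.55+\ln x}x\ge s-1.2\ge0.6x.$$

Apply Lemma 3 to (16), with $\xi=s-1.2$ for $l=0$ and $\xi=0.6x$ for $l\ge1$. Since $Q(t)e^{t^2/2}$ is decreasing, $Q(t)/Q(t-\xi)\le e^{-t\xi+\xi^2/2}$. Hence

$$Pr(B_{iW0})\le\frac{\kappa Q(s)}{Q(1.2)}Pr(A_{iW0}),\qquad Pr(B_{iWl})\le\kappa e^{-0.9lx^2}Pr(A_{iWl})\quad(l\ge1). \tag{17}$$

*Step 4: summation over attributes.* Lemma 4 and (10) give, for each $l\ge0$,

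$$\sum_W\sum_iPr(A_{iWl})\le k\Big(J+1+\sqrt2\,x\big(\beta+(l+3)x+1\big)\Big)\le(6+2l)kT. \tag{18}$$

This is the only sum over attributes in the proof. Combining (15), (17) and (18),

$$Pr(\mathcal E)\le\kappa kT\left(\frac{6Q(s)}{Q(1.2)}+\sum_{l\ge1}(6+2l)e^{-0.9lx^2}+3Q(1.9x)\right).$$

By (12) and $Q(1.2)>0.115$, the first term contributes at most $595k(x+\beta)e^{-x^2/2}$. For $x>4$, the other two together contribute less than $k(x+\beta)e^{-x^2/2}$. This proves (14).

*Step 5: statement II.* Take $r_W=i_*$. Suppose that a $(k,\epsilon_n)$-separated leader $i$ violates (9) at $n\in W$. Both $g_i(S_n)-g_{i_*}(S_n)$ and $g_{i_*}-g_i$ are nonnegative, so their sum exceeds $\epsilon_n$. By (3) and (11),

$$m_i(a)-m_{i_*}(b)\le g_i-g_{i_*}+\frac\beta{\sqrt a},\qquad\epsilon_n\ge\frac{x+\beta-1/(2x)}{\sqrt a}.$$

These inequalities imply (13). Statement II therefore follows from (14).

*Step 6: statement I.* Take $k=1$, and let $r=r_W$ satisfy $m_r(b)=h(b)$. By (11), for $n\in W$,

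$$\frac x{\sqrt n}\ge\frac{x-1/(2x)}{\sqrt a}\ge h(a)-h(b)+u_W. \tag{19}$$

So if any $i\ne r$ is $(1,x/\sqrt n)$-separated at $n\in W$, then $\mathcal E$ occurs.

It remains to bound errors made by $r$ itself. These can occur only at times when $r$ is not the unique maximizer of the expected measure. If $W$ contains such times, let $b'$ be the last one. Choose $j\ne r$ with $m_j(b')\ge m_r(b')\ge h(b)$. By (19), an error of $r$ implies that for some $n\in[a,b']$,

$$g_r(S_n)-g_j(S_n)>m_r(a)-m_j(b')+u_W.$$

The estimates (12) also hold on $[a,b']$, so Lemma 2 bounds this probability by $\kappa Q(s)$. The sum over windows is at most $3T\kappa Q(s)\le35(x+\beta)e^{-x^2/2}$. Adding (14) completes the proof. ∎

In the present normalization, both type-I criteria of [1] use $x=\sqrt{2\ln(1/\delta)}$. Summing (8) over $N=1,2,4,\ldots$ gives a guarantee for these criteria under repeated testing.

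**Corollary 1** (The type-I criteria of [1]). *Assume (3) with $\beta_n=\beta$, and let $\delta\le1/2$. For every $D$, the probability that a given one of these criteria makes an error at some $n\le M$ is at most*

$$750\big(\sqrt{2\ln(1/\delta)}+\beta\big)(1+\log_2M)\,\delta.$$

For an unlimited horizon the threshold must grow. Let

$$w_j=\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)},\qquad\text{so that }\sum_{j\ge0}w_j=1.$$

Let $x(n,k)$ be the unique root $x\ge1$ of

$$750\,k^2(k+1)(x+\beta)e^{-x^2/2}=\delta\,w_{\lfloor\log_2n\rfloor}, \tag{20}$$

and put $\epsilon(n,k)=(x(n,k)+\beta)/\sqrt n$.

**Corollary 2** (Time-uniform criteria). *Assume (2), assume (3) with $\beta_n=\beta$, and let $0<\delta<1$. For every $D$, each of the following statements holds with probability at least $1-\delta$.*

*I) For all $n$, a leader whose lead exceeds $x(n,1)/\sqrt n$ is the unique maximizer of $m_i(n)$.*

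*II) For all $n$ and $k$, a $(k,\epsilon(n,k))$-separated leader $i$ satisfies $g_i\ge\max_jg_j-\epsilon(n,k)$. If $k=1$, it maximizes $g_i$.*

*Proof:* Apply Theorem 1 with $N=2^j$. By (20), the pair $(j,k)$ contributes at most $\delta w_j/(k(k+1))$ to the error probability. These numbers sum to $\delta$. ∎

For fixed $\beta$, $\delta$ and $k$, both thresholds are asymptotic to $\sqrt{2\ln\ln n/n}$.

## III. The Online Decision Tree Algorithm

The criteria need only the statistics that an online tree already stores. Fix a tie tolerance $\tau>0$. After an element reaches a leaf, the following steps are performed.

1. Compute the split measures and choose a leader.
2. Find the smallest $k$ for which it is $(k,\epsilon(n,k))$-separated.
3. Split on the leader if $k=1$ or $\epsilon(n,k)\le\tau$.

The value $k=D$ always qualifies in step 2, and $\epsilon(n,D)\to0$. So a leaf that keeps receiving data eventually reaches a decision. By Corollary 2, with probability at least $1-\delta$ the selected attribute is optimal if $k=1$, and within $\tau$ of optimal otherwise. As in [1], the guarantee concerns the attribute and not the cut point.

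Given the history at the creation of a leaf, the later elements in its region are i.i.d. The bias constants given after (3) hold for every distribution, and hence in every leaf. If the $t$-th created leaf uses $\delta/(t(t+1))$ in place of $\delta$, the guarantee holds for all splits simultaneously with probability at least $1-\delta$.

*Remark 1:* The waiting time adapts to the actual fluctuations of the competing attributes. Suppose that $g_{i_*}\ge g_j+\Delta$ for all $j\ne i_*$, and that

$$E\Big[\max_{j\ne i_*}\big(g_j(S_n)-g_j\big)\Big]\le\Gamma/\sqrt n.$$

The lead of $i_*$ then has mean at least $\Delta-\Gamma/\sqrt n$, and one element changes it by at most $2/n$. By McDiarmid's inequality, the leaf is split by time $n$ with probability at least $1-\delta$ whenever

$$\Delta\sqrt n>x(n,1)+\beta+\Gamma+\sqrt{2\ln(1/\delta)}.$$

The algorithm does not need to know $\Gamma$, which can stay bounded as $D$ grows when the attributes are strongly dependent.

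## IV. Optimality Results

Fix sequences $(x_n)$ and $(\beta_n)$. An *error at time $n$* means that an attribute leads by more than $x_n/\sqrt n$ without being the unique maximizer of $m_i(n)$. Define

$$\mathrm{Err}(n_0)=\sup Pr(\text{an error occurs at some }n\ge n_0).$$

The supremum is over all finite $D$, all distributions, and all measures satisfying (2) and (3).

### A. Bias of order $n^{-1/2}$

Kolmogorov's test, proved by Erdős [22], concerns a simple symmetric random walk $R_n$ and a positive nondecreasing sequence $x_n$. It states that $R_n>x_n\sqrt n$ holds infinitely often with probability zero or one, according as

$$\sum_{n\ge1}\frac{x_n}ne^{-x_n^2/2} \tag{21}$$

converges or diverges.

**Theorem 2** (Kolmogorov's test for any number of attributes). *Let $\beta_n=\beta\ge2$, and let $x_n\ge1$ be nondecreasing. If (21) converges, then $\mathrm{Err}(n_0)\to0$ as $n_0\to\infty$. If it diverges, then $\mathrm{Err}(n_0)=1$ for all $n_0$, already for the accuracy gain with two binary attributes and four classes.*

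*Proof:* If (21) converges, Cauchy's condensation test gives

$$\sum_j(x_{2^j}+\beta)e^{-x_{2^j}^2/2}<\infty.$$

Theorem 1 with $N=2^j$ and $x=x_{2^j}$ bounds $\mathrm{Err}(n_0)$ by 750 times a tail of this series.

For the converse, let the class $Y$ be uniform on $\{1,2,3,4\}$. The first attribute equals 0 if $Y=1$, equals 1 if $Y=2$, and is a fair coin otherwise. The second is defined in the same way with classes 3 and 4. Condition (3) holds, since $\sqrt{vK}/2=\sqrt2$. By symmetry $m_1(n)=m_2(n)$, so every passed test is an error.

Almost surely, for all large $n$, the majority classes in the two branches are 1 and 2 for the first attribute, and 3 and 4 for the second. Then

$$n\big(g_1(S_n)-g_2(S_n)\big)=\#\{t\le n:Y_t\le2\}-\#\{t\le n:Y_t\ge3\}.$$

The right side is a simple symmetric random walk. If (21) diverges, errors therefore occur infinitely often almost surely. ∎

### B. Larger bias

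In Theorem 1 the bias limits how often the expected measures can change places at the top. The next result shows that this effect is real, and that the first power of $\beta$ in (8) cannot be lowered.

**Theorem 3** (The cost of bias in repeated type-I tests). *Let $0<\alpha\le1/2$, $\beta_n=3n^\alpha$ and $x_n=\sqrt{c\ln n}$ with $c>0$. If $c>2\alpha$, then $\mathrm{Err}(n_0)\to0$. If $c<2\alpha$, then $\mathrm{Err}(n_0)=1$ for all $n_0$. The latter holds already for the two-class accuracy gain on nominal attributes with restricted families of binary splits.*

For $\alpha=1/2$, condition (3) is vacuous. So $\sqrt{\ln n/n}$ is the critical threshold over all measures of the form (2).

*Proof:* For $c>2\alpha$, the bound (8) on $[N,2N)$ is $O(N^{\alpha-c/2})$, which is summable over $N=2^j$.

Let $c<2\alpha$. Choose $0<\eta<1/4$ and $\gamma$ with

$$\frac c{2(1-2\eta)}<\gamma<\alpha. \tag{22}$$

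We construct about $N^\gamma$ pairs of attributes that reach the top one after another. For large $N$ put

$$\mu=N^{\gamma-1/2},\qquad J=\Big\lfloor\frac{N^\gamma}{\ln N}\Big\rfloor,\qquad d=\frac\mu{10J},$$

and for $j=1,\ldots,J$ put

$$t_j=N+j\lfloor N/J\rfloor,\qquad q_j=\tfrac12+\eta-jd,\qquad b_j=\lceil\mu t_j/2\rceil.$$

*The stream.* The class $Y$ is uniform on $\{0,1\}$. For each pair $j$, independently of $Y$ and of the other pairs, one of the following cases is drawn.

- With probability $\mu$, both attributes equal a common identifier, uniform on a set of $N^4$ symbols other than 0 and 1.
- With probability $2q_j-1+\mu$, both equal $Y$.
- With probability $1-\mu-q_j$, the first equals $Y$ and the second equals $1-Y$.
- With probability $1-\mu-q_j$, the first equals $1-Y$ and the second equals $Y$.

Each attribute of the pair equals $Y$ with probability $q_j$. An admissible split sends the value 0 and at most $b_j$ identifiers to the left, and all other values to the right. By symmetry, the two attributes of a pair have equal expected measures.

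*The bias.* The fixed split with no identifiers on the left has bias at most $n^{-1/2}$. Moving an identifier $y$ to the left adds to the score either zero or the centered variable $\pm\mathbf 1\{\text{value}=y\}(1-2Y)$.

The expected maximal increase of the empirical score is at most $\mu$, the expected fraction of identifiers. By the Cauchy–Schwarz inequality it is also at most $\sqrt{b_j\mu/n}\le\mu\sqrt{2N/n}$. Use the first bound for $n\le N$ and the second for $n>N$. The total bias is at most $(1+\sqrt2\,n^\gamma)/\sqrt n$, so (3) holds.

*The order of the pairs.* With probability tending to one, no identifier repeats within any pair among the first $2N$ elements. By Hoeffding's inequality and a union bound, the following frequencies are also within $2\sqrt{\ln N/N}$ of their means, for all attributes and all $n\in[N,2N]$: those of each class, of identifiers in each class, and of values equal to $Y$.

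On this event the best labeling is class 0 on the left and class 1 on the right. It has accuracy at least $1/2+\eta-o(1)$, whereas the other labelings have at most $1/2+o(1)$. Let $C$ count the values equal to $Y$, and let $U_y$ count the identifiers of class $y$. An attribute of pair $j$ then has

$$g(S_n)=\frac{C+U_1+\min(U_0,b_j)}n=q_j+\mu-\frac\mu2\Big(1-\frac{t_j}n\Big)_++O\Big(\sqrt{\frac{\ln N}N}\Big), \tag{23}$$

uniformly in $j$ and $n$.

Consider the deterministic part of (23) at time $t_j$. Every pair $l>j$ is below pair $j$ by at least $d$. A pair $l<j$ has $q_l=q_j+(j-l)d$, but for large $N$ it has lost

$$\frac\mu2\cdot\frac{(j-l)\lfloor N/J\rfloor}{t_j}\ge2(j-l)d.$$

So it too is below pair $j$ by at least $d$. Since $d\ge\ln N/(10\sqrt N)$, this margin dominates both the remainder in (23) and the threshold. Thus at time $t_j$ both attributes of pair $j$ lead all other pairs by more than the threshold.

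*The errors.* On the same event, the difference of the two measures in pair $j$ is $R_j(n)/n$, where $R_j$ is the difference of their counts $C$. The $R_j$ are independent symmetric random walks with steps in $\{-1,0,1\}$. Their step variances tend to $1-2\eta$ uniformly in $j$. Conditioning on the number of nonzero steps and applying Stirling's formula gives, uniformly in $j$,

$$Pr\Big(R_j(t_j)>\sqrt{c\,t_j\ln t_j}\Big)\ge N^{-c/(2(1-2\eta))-o(1)}.$$

These $J=N^{\gamma-o(1)}$ events are independent. By (22), at least one of them occurs with probability tending to one. At the corresponding time, the first attribute of the pair passes the test although the second has the same expected measure. Letting $N\to\infty$ gives $\mathrm{Err}(n_0)=1$. ∎

## V. Conclusions

For i.i.d. streams and measures of the form (2), comparing only the two best attributes is justified without any assumption that the others are clearly worse. If each attribute has bias at most $\beta/\sqrt n$, the test can be repeated forever with an iterated-logarithm threshold that does not depend on their number. The admissible monotone type-I thresholds are then exactly those given by Kolmogorov's test. If the bias may be of order $n^{\alpha-1/2}$, the critical type-I threshold rises to $\sqrt{2\alpha\ln n/n}$.

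The constant 750 was not optimized, so the explicit thresholds improve numerically on a union bound only when $D$ is large. The information gain has unbounded scores and is not covered.
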